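# A 0.51-approximate dispatch design for mobile multi-agent persistent monitoring with subadditive rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dispatch of heterogeneous mobile agents to nodes whose rewards grow between visits and reset at each visit. For concave rewards, Rezazadeh and Kia showed that sequential greedy selection attains 1/2 of the optimum of a planning horizon. We replace concavity by subadditivity, the weakest condition on a nondecreasing reward under which an extra visit never hurts the team. The utility then need not be submodular, and greedy selection has no constant guarantee. We give a deterministic design that attains 0.51 of the optimum of the planning horizon, in time polynomial in the size of the enumerated policy sets. If every agent belongs to a group of at least $n$ agents with the same policy set, it attains $(1+\sqrt2)e^{-\sqrt2}-2/n>0.5869-2/n$. For concave rewards it recovers the known ratio $1-1/e$. We also show that, for subadditive rewards and arbitrary listed policy sets, the ratio 0.5883 is NP-hard to attain, even if all agents have the same policy set. Two worked examples illustrate the results.

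## I. Introduction

A team that patrols a set of sites has to decide which agent visits which site, and when. We follow the model of Rezazadeh and Kia [1]. Agents $\mathcal A=\{1,\dots,M\}$ move among a finite set of nodes $\mathcal V$, each with its own edges and travel times. If node $v$ was last scanned at time $\bar t_v$, a scan at time $t$ earns
$$R_v(t)=\psi_v(t-\bar t_v),\qquad \psi_v(0)=0. \tag{1}$$

In [1], each $\psi_v$ is concave and increasing. Several natural rewards are not concave:

- the number $\lceil t/T\rceil$ of data batches started since the last scan;
- the largest change that a monitored signal can undergo within time $t$, which is its modulus of continuity;
- the maximum of several concave rewards, as when an agent uses the best of several sensing modes.

All three are nondecreasing and *subadditive*, meaning that $\psi(s+t)\le\psi(s)+\psi(t)$. We seek a dispatch design for every reward of this kind.

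*Related work:* For concave rewards, [1] proves that the utility is monotone and submodular, and deduces from [2] that sequential greedy selection attains 1/2. Continuous greedy methods raise this ratio to $1-1/e$ [3], and a distributed version is given in [4]. For coverage functions, rounding a linear program gives the same ratio [5]. The recent full-horizon bounds of [6] also assume submodularity.

For a nondecreasing subadditive $\psi$, the inequality $\psi(s)\le(1+s/t)\psi(t)$ shows that the least concave majorant is at most $2\psi$. This is Stechkin's classical observation; see [7]. Applying [3] to the majorant gives $(1-1/e)/2\approx0.316$, which is the best guarantee for our setting that we know to follow from earlier work.

Recharging bandits have been studied with concave rewards [8] and with general monotone rewards [9]. There, any arm can be played in any round, whereas an agent here commits to a whole route. Feige's ratio 1/2 for subadditive welfare [10] concerns a different problem, the division of items among bidders with subadditive set functions.

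*Statement of contribution:* We weaken the hypothesis of the optimality theorem of [1] from concavity to subadditivity, and raise its ratio from 1/2 to 0.51. For large groups of interchangeable agents our ratio approaches $0.5869\ldots$, which we show to be within 0.0014 of the best possible unless P = NP. In particular, the ratio $1-1/e$ does not extend to subadditive rewards.

As in [1], the guarantees refer to one planning horizon, and the policy sets are enumerated. For concave rewards we match $1-1/e$ and do not improve it.

The design rounds a linear program by conditional expectations, so its analysis is a bound of the correlation-gap type [11]. The main tool moves reward from earlier visits to later ones. Its simplest use gives 1/2 and resembles Vetta's argument for utility games [12]. Going further requires unequal transfers and, for heterogeneous teams, an additional family of linear constraints. The hardness proof follows Feige's reduction for coverage [13], with a different local construction.

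## II. Problem Formulation

A *policy* $p$ consists of an agent and a *route*, which is a finite list of nodes and visit times. Let $\mathcal P^i$ be the finite set of admissible policies of agent $i$ over the planning horizon, including the empty policy, and let $\mathcal P=\bigcup_i\mathcal P^i$. Travel constraints enter only through these sets.

Each policy has a terminal value $\ell(p)\ge0$. This covers the nodal importance term of [1].

**Assumption 1.** Every visit scans its node, earns (1), and resets the node. Simultaneous visits to a node earn the reward once.

**Assumption 2.** Each $\psi_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing and subadditive, with $\psi_v(0)=0$.

Every reward allowed in [1] satisfies Assumption 2.

Let $t^v_0$ be the last visit to $v$ before the horizon. Suppose that $\bar{\mathcal P}\subset\mathcal P$ visits $v$ at the distinct times $s^v_1<s^v_2<\cdots$ after $s^v_0=t^v_0$. Its utility is
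$$\bar{\mathsf R}(\bar{\mathcal P})=\sum_{v}\sum_{k\ge1}\psi_v(s^v_k-s^v_{k-1})+\sum_{p\in\bar{\mathcal P}}\ell(p),$$
and the design problem is
$$\mathrm{OPT}=\max\{\bar{\mathsf R}(\bar{\mathcal P}):\ |\bar{\mathcal P}\cap\mathcal P^i|\le1,\ i\in\mathcal A\}. \tag{2}$$
The input lists the policies, their terminal values, and the values of $\psi_v$ at the relevant time differences, all as rational numbers.

The next lemma, proved in the appendix, explains the choice of Assumption 2.

**Lemma II.1 (Monotonicity of the utility).** *Let $\psi_v$ be nondecreasing with $\psi_v(0)=0$. Adding a visit never decreases the reward collected at $v$, whatever the other visits are, if and only if $\psi_v$ is subadditive.*

We end this section with some notation. A *squad* is a maximal group of agents that have the same routes with the same terminal values. Let $n\ge1$ be the size of the smallest squad.

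Fix a node $v$ and suppress it from the notation. Let $t_1<t_2<\cdots$ be all the times after $t_0$ at which some policy in $\mathcal P$ visits $v$. *Slot* $\sigma$ is the interval $(t_{\sigma-1},t_\sigma]$. Let $\mathcal P_\sigma$ be the set of policies that visit $v$ at or after $t_\sigma$. For $p\in\mathcal P_\sigma$, the first such visit is its *next visit*, and $T_{p\sigma}$ denotes its time. Put
$$w_{p\sigma}=\psi(T_{p\sigma}-t_{\sigma-1})-\psi(T_{p\sigma}-t_\sigma)\ge0 .$$

Given one policy per agent, the policy with the earliest next visit *wins* the slot. Ties go to the lowest agent index. The weights telescope between consecutive visits, so the reward collected at $v$ is the sum of the winners' weights. This sum does not depend on the tie rule.

## III. Suboptimal policy design

We relax (2) with a variable $x_p$ for selecting $p$ and, at every node, a variable $z_{p\sigma}$ for $p\in\mathcal P_\sigma$ winning slot $\sigma$. The linear program maximizes
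$$\sum_p\ell(p)x_p+\sum_v\sum_\sigma\sum_{p\in\mathcal P_\sigma}w_{p\sigma}z_{p\sigma}$$
subject to $x\ge0$, $\sum_{p\in\mathcal P^i}x_p=1$ for all $i$, and the following constraints at every node and slot:
$$0\le z_{p\sigma}\le x_p,\qquad \sum_{p\in\mathcal P_\sigma} z_{p\sigma}\le1, \tag{3a}$$
$$z_{p\sigma}\le z_{p,\sigma+1}\quad\text{if } T_{p\sigma}>t_\sigma, \tag{3b}$$
$$\sum_{p:\,T_{p\sigma}\le t_m}z_{p\sigma}\ \ge\sum_{p\in\mathcal P^j:\,T_{p\sigma}\le t_m}x_p\quad\text{for all } j\in\mathcal A,\ m\ge\sigma. \tag{3c}$$

The indicators of any plan satisfy these constraints. For (3b), a winner keeps winning until its visit occurs. For (3c), if agent $j$ has a next visit by time $t_m$, then so does the winner. Hence the optimal value $\mathrm{LP}$ is at least $\mathrm{OPT}$.

The program is invariant under permutations of a squad. Averaging an optimal solution over each squad therefore leaves it optimal.

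Let $\Phi(x)$ be the expected utility when the agents draw their policies independently according to $x$. For $p\in\mathcal P^i\cap\mathcal P_\sigma$, the probability of winning $\sigma$ is $x_p$ times the product, over $j\ne i$, of the probability that agent $j$ does not beat $p$. So $\Phi$ can be evaluated in polynomial time, and it is affine in each agent's distribution.

**Algorithm 1 (Relaxation and sequential rounding).**

1. Solve the linear program and average the solution $(x,z)$ over each squad.
2. For $i=1,\dots,M$, replace the distribution of agent $i$ by the single policy in $\mathcal P^i$ that maximizes $\Phi$, keeping the other current distributions fixed.
3. Return the selected policies.

**Theorem III.1 (Value of independent selection).** *Under Assumptions 1 and 2, the solution from step 1 satisfies $\Phi(x)\ge\rho\,\mathrm{LP}$ with*

(a) *$\rho=0.51$;*

(b) *$\rho=\rho^\star-2/n$, where $\rho^\star=(1+\sqrt2)e^{-\sqrt2}=0.5869\ldots$;*

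(c) *$\rho=1-1/e$, if every $\psi_v$ is concave.*

*Proof.* The terminal values contribute equally to $\Phi(x)$ and $\mathrm{LP}$, so it suffices to treat one node.

*Tokens.* Split each policy into *tokens* $a=(p,\omega)$ with $0\le\omega<x_p$, under Lebesgue measure. Each agent owns tokens of total measure one and draws one uniformly.

A token has the visits, next visits and weights $w_\sigma(a)$ of its policy. It *claims* slot $\sigma$ if $\omega<z_{p\sigma}$. Write $\chi_\sigma(a)\in\{0,1\}$ for the indicator of this event. By (3b), the slots that a token claims while its next visit is at $t_m$ form a run ending at slot $m$, possibly empty.

Order all token visits by time. Break ties by decreasing length of the claimed run, then by a fixed numbering of the routes, then by $\omega$, and finally by agent index. For tokens with a next visit at slot $\sigma$, write $a\prec_\sigma b$ if the next visit of $a$ precedes that of $b$. We omit $\sigma$ when it is fixed.

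Let $F_j(a)$ be the measure of agent $j$'s tokens before $a$, and let $K(a)\in[0,1]$ be the measure of the claiming tokens after $a$. With $i(a)$ denoting the owner of $a$, define
$$u=\sum_jF_j,\qquad Q=\prod_j(1-F_j),\qquad q=\prod_{j\ne i(a)}(1-F_j),\qquad \theta=\sqrt{2(1-K)} .$$
A drawn token $a$ comes first with probability $q(a)$. The node therefore contributes $\sum_\sigma\int wq$ to $\Phi(x)$, and it contributes $\sum_\sigma\int w\chi$ to $\mathrm{LP}$.

For bounded measurable $f$,
$$\int_{a\prec b}q(a)\,da=1-Q(b),\qquad \int_{a\prec b}f(u(a))\,da=\int_0^{u(b)}f(y)\,dy, \tag{4}$$
$$\int_{b\succ a}\chi(b)f(\theta(b))\,db=\int_{\theta(a)}^{\sqrt2}f(y)\,y\,dy. \tag{5}$$
Both sides of the first identity are the probability that some drawn token precedes $b$. The other two are changes of variable, valid because the token measure has no atoms.

*Transfers.* A *transfer* is a bounded measurable function $c_\sigma(a,b)\ge0$, defined for $a\prec_\sigma b$, such that $c_\sigma(a,b)\le c_{\sigma+1}(a,b)$ whenever the next visit of $a$ is later than $t_\sigma$. Put
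$$\mathrm{in}(b)=\int_{a\prec b}c(a,b)\,da,\qquad \mathrm{out}(a)=\int_{b\succ a}c(a,b)\,db .$$
Lemma A.2, which is where subadditivity is used, gives $\sum_\sigma\int w\,\mathrm{in}\le\sum_\sigma\int w\,\mathrm{out}$. It is thus enough to find a transfer with
$$q+\mathrm{in}-\mathrm{out}\ge\rho\chi \tag{6}$$
at every slot and token.

*Part (a).* Let $I(a,b)$ be 1 if $a$ and $b$ have the same owner, and 0 otherwise. Define
$$A(a)=\int_{b\succ a}I(a,b)\chi(b)q(b)\,db,\qquad s(y)=0.235\,(1-y)_+^2,$$
where $y_+=\max\{y,0\}$. Take
$$c(a,b)=\chi(b)\Big[0.275\big(q(a)-I(a,b)q(b)+A(a)\big)+0.195\big(2q(a)-q(a)^2\big)+q(a)s(\theta(b))\Big].$$
Lemma A.1 shows that this is a transfer.

Write $r=1-q$. Since $\int_0^{\sqrt2}s(y)y\,dy=0.235/12<0.02$, identity (5) gives
$$\mathrm{out}\le0.275(qK-A+AK)+0.195(q+qr)K+0.02q\le0.47qK+0.195qr+0.02q .$$
This is at most $q$, so (6) holds when $\chi=0$.

Now let $b$ be a claiming token, and set
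$$X=\int_{a\prec b}\chi(a)q(a)F_{i(a)}(a)\,da,\qquad Y=\int_{a\prec b}q(a)(1-q(a))\,da. \tag{7}$$
Exchanging the order of integration gives $\int_{a\prec b}A(a)\,da\ge X$. By (4), with $q,Q,r,\theta$ now evaluated at $b$,
$$\int_{a\prec b}\big(q(a)-I(a,b)q(b)\big)\,da=1-Q-F_{i(b)}(b)\,q=r .$$
Using $1-Q\ge r$ and then Lemma A.3, we obtain
$$\mathrm{in}\ge0.47r+0.275X+0.195Y+rs(\theta)\ge0.47r+0.04r^2+rs(\theta).$$
Since $K=1-\theta^2/2$ and $q+r=1$, the two bounds combine to
$$q+\mathrm{in}-\mathrm{out}-0.51\ \ge\ 0.235\big[q\theta^2+r(1-\theta)_+^2-qr\big].$$
The bracket equals $(\theta-r)^2$ if $\theta\le1$, and $q(\theta^2-r)$ if $\theta>1$. Both are nonnegative, which proves (6).

*Part (b).* Members of a squad have equal $F_j$, so $F_j\le u/n$ for all $j$. By concavity of $\log(1-y)$,
$$q\ge Q\ge g(u),\qquad\text{where } g(y)=(1-y/n)_+^n .$$
Take
$$c(a,b)=\chi(b)\,g\big(\max\{u(a),\theta(b)\}\big),$$
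which is a transfer by Lemma A.1. Then $\mathrm{out}\le g(u)K\le q$, so (6) holds when $\chi=0$.

When $\chi=1$, identities (4) and (5) bound the left side of (6) from below by
$$g(u)+\int_0^ug(\max\{y,\theta\})\,dy-\int_\theta^{\sqrt2}g(\max\{u,y\})\,y\,dy. \tag{8}$$
Let $\Psi(u,\theta)$ be this expression with $e^{-y}$ in place of $g(y)$. For $u<\theta$, its derivative in $u$ is $e^{-\theta}-e^{-u}<0$. For $u\ge\theta$, its first two terms sum to $(1+\theta)e^{-\theta}$, and the subtracted integral is nonincreasing in $u$. Therefore
$$\Psi(u,\theta)\ge\Psi(\theta,\theta)=(1+\theta)e^{-\theta}-\int_\theta^{\sqrt2}ye^{-y}\,dy=\rho^\star .$$

It remains to compare $g$ with $e^{-y}$. The difference $d(y)=e^{-y}-g(y)$ is nonnegative and has integral $1/(n+1)$. It vanishes at 0, equals $ye^{-y}/n$ at any critical point in $(0,n)$, and is at most $e^{-n}$ on $[n,\infty)$. Hence $d\le1/(en)$. So (8) is at least
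$$\rho^\star-d(u)-\theta d(\theta)-\int_0^\infty d\ \ge\ \rho^\star-\frac{1+\sqrt2}{en}-\frac1{n+1}\ \ge\ \rho^\star-\frac2n .$$

*Part (c).* On every initial segment of $\prec_\sigma$, of measure $u$,
$$\int q=1-Q\ge1-e^{-u}\ge(1-1/e)\min\{1,u\}\ge(1-1/e)\int\chi .$$
For concave $\psi$, the weight $w_\sigma$ is nonincreasing along $\prec_\sigma$. It is thus a nonnegative combination of indicators of initial segments, and the claim follows. ∎

**Theorem III.2 (Optimality gap of Algorithm 1).** *Under Assumptions 1 and 2, Algorithm 1 is deterministic and runs in time polynomial in the size of the listed input. Its output satisfies*
$$\bar{\mathsf R}(\bar{\mathcal P})\ge\max\{0.51,\ \rho^\star-2/n\}\,\mathrm{OPT}.$$
*If all rewards are concave, it also satisfies $\bar{\mathsf R}(\bar{\mathcal P})\ge(1-1/e)\mathrm{OPT}$.*

*Proof.* There are no more slots than listed visits, so the linear program has polynomial size. Since $\Phi$ is affine in each agent's distribution, step 2 never decreases it. At the end, $\Phi$ equals the utility of the output. Now apply Theorem III.1 and $\mathrm{LP}\ge\mathrm{OPT}$. ∎

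The next result, proved in the appendix, limits any further improvement.

**Theorem III.3 (Limit of efficient designs).** *Unless P = NP, no polynomial-time algorithm attains $0.5883\,\mathrm{OPT}$ on all instances of (2) with listed policy sets that satisfy Assumptions 1 and 2. This holds even if the agents form one squad, all nodes have the same reward function, and $\ell=0$.*

For a single squad, the ratio $\rho^\star-\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$: use Algorithm 1 if $M\ge2/\varepsilon$, and enumerate all plans otherwise. The best polynomial-time ratio for a single squad therefore lies between 0.5869 and 0.5883, unless P = NP.

### A. Comments on decentralized implementation of Algorithm 1

Step 1 couples the agents and can be run on a server, as in the client-server arrangement of [1]. Step 2 is one pass through the team in any order, with each agent updating its own distribution and forwarding the current $x$.

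The pass can also be omitted. If each agent draws independently from its distribution, Theorem III.1 gives the same ratios in expectation with no further communication.

## IV. Numerical Examples

*Failure of sequential greedy selection.* A node was last visited at time 0. Its reward is $\psi(t)=1$ for $0<t<1$ and $\psi(t)=2$ for $t\ge1$, which satisfies Assumption 2. Agent 1 can visit it at time 1. Each agent $i\ge2$ can either visit it at time $(i-1)/M$ or earn $\varepsilon>0$ at a private node.

Greedy selection in the order $1,\dots,M$ first earns 2. A single further visit to the shared node has marginal value $1+1-2=0$, so every other agent goes to its private node. The total is $2+(M-1)\varepsilon$, while sending all agents to the shared node earns $M$. For $M=100$ and $\varepsilon=0.001$, greedy selection earns 2.099 and Algorithm 1 earns at least 51.

*The role of constraint (3c).* A node was last visited at time 0 and has $\psi(t)=\max\{1,t\}$ for $t>0$. Agent 1 can visit it at an integer time $N$. Agent 2 has $N$ routes, of which the $j$th visits at the times $k+j/(N+1)$ for $0\le k<N$. Here $\mathrm{OPT}=N+1$.

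Without (3c), give each route of agent 2 weight $1/N$ and let it win only the slots that end at its visits. Let agent 1 win every slot with weight $1-1/N$. This solution has value $2N-1$. As $N$ grows, no rounding of that weaker program can retain a fixed fraction above 1/2 of its value.

## V. Conclusion

We showed that persistent monitoring admits a guarantee above 1/2 over a planning horizon for all nondecreasing subadditive rewards, although the utility need not be submodular. For a team that shares one listed policy set, the guarantee is within 0.0014 of the best possible unless P = NP. For arbitrary heterogeneous teams, the best ratio lies between 0.51 and 0.5883, and determining it remains open.

## Appendix

**Proof of Lemma II.1.** A visit simultaneous with an existing one changes nothing. A visit after the last one adds a nonnegative reward. A visit that splits a gap into lengths $s$ and $t$ changes the reward by $\psi_v(s)+\psi_v(t)-\psi_v(s+t)$, and all $s,t>0$ can occur. ∎

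The next three lemmas use the notation of the proof of Theorem III.1.

**Lemma A.1.** *Suppose that the next visit of $a$ at slot $\sigma$ is later than $t_\sigma$. On passing from $\sigma$ to $\sigma+1$:*

1. *Token $a$ and all tokens after it keep their next visits and their relative order.*
2. *For each of these tokens, $\chi$, $q$ and $A$ do not decrease, and $u$ and $\theta$ do not increase.*
3. *If $b\succ_\sigma a$ has the same owner as $a$, then $q(a)-q(b)$ is nonnegative and does not decrease.*

*Proof.* None of these tokens visits the node at $t_\sigma$, which gives the first statement.

Let $b$ be any of them. A token precedes $b$ at slot $\sigma$ exactly when it has a visit at or after $t_\sigma$ that precedes the next visit of $b$. This set shrinks on passing to $\sigma+1$. So no $F_j(b)$ increases, which settles $q$ and $u$. By (3b), $\chi(b)$ does not decrease. The claiming tokens after $b$ remain after $b$ and still claim, which settles $K$, $\theta$ and $A$.

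For the third statement, $q(a)-q(b)$ is the probability that both of the following hold:

- No other agent has a visit at or after $t_\sigma$ that precedes the next visit of $a$.
- Some other agent has a visit between the next visits of $a$ and $b$.

The first event grows on passing to $\sigma+1$, and the second is unchanged. ∎

**Lemma A.2.** *Every transfer satisfies $\sum_\sigma\int w\,\mathrm{in}\le\sum_\sigma\int w\,\mathrm{out}$.*

*Proof.* Fix tokens $a,b$ and a visit of $a$ at time $t_m$.Consider the slots at which this is the next visit of $a$ and $a\prec_\sigma b$. By Lemma A.1, they form a run ending at $m$, possibly empty. The next visit of $b$ has the same time $T\ge t_m$ throughout the run.

On the run, $c_\sigma(a,b)$ is nonnegative and nondecreasing. It is therefore a nonnegative combination of indicators of runs $\{k,\dots,m\}$. On each of these, subadditivity gives
$$\sum_{\sigma=k}^mw_\sigma(b)=\psi(T-t_{k-1})-\psi(T-t_m)\le\psi(t_m-t_{k-1})=\sum_{\sigma=k}^mw_\sigma(a).$$
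Sum over the visits of $a$, and integrate over $a$ and $b$. ∎

**Lemma A.3.** *The quantities in (7) satisfy $0.275X+0.195Y\ge0.04\,(1-Q(b))^2$.*

*Proof.* Fix the slot. All quantities below are Lipschitz functions of the position $u$ in the order, and integrals start at position 0.

Let $q_j=\prod_{l\ne j}(1-F_l)$ and $\pi_j=\int q_j\,dF_j$. Then $\pi_j$ is the probability that agent $j$ comes first and does so before the current position. Hence $\sum_j\pi_j=1-Q$. Split $\pi_j=\gamma_j+\eta_j$ into the contributions of claiming and nonclaiming tokens. In this notation,
$$X=\sum_j\int F_j\,d\gamma_j,\qquad Y=\sum_j\int(1-q_j)\,d\pi_j .$$

First, $F_j\ge\gamma_j$ gives
$$2X\ge\sum_j\gamma_j^2. \tag{A.1}$$

Second, $1-q_j$ is the probability that some agent other than $j$ has drawn a token before the current position. Thus $1-q_j\ge\sum_{l\ne j}\pi_l$, and the product rule gives
$$2Y\ge(1-Q)^2-\sum_j\pi_j^2. \tag{A.2}$$

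Third, let $N_j$ be the cumulative measure of agent $j$'s nonclaiming tokens. Let $C_j$ be the cumulative measure of the other agents' claiming tokens. Group the tokens into blocks according to the time of their next visit.

Constraint (3c) says that $N_j\le C_j$ at the end of each block. Inside a block the claiming tokens come first, so this inequality holds at every position. In particular, $N_j\le\sum_{l\ne j}F_l$ everywhere. Since $q_j$ is nonnegative and nonincreasing,
$$\eta_j=\int q_j\,dN_j\le\sum_{l\ne j}\int q_j\,dF_l\le\int(-dq_j)=1-q_j .$$
Consequently,
$$2Y\ge2\sum_j\int\eta_j\,d\eta_j=\sum_j\eta_j^2. \tag{A.3}$$

Finally, $(\gamma+\eta)^2\le\frac{17}5\gamma^2+\frac{17}{12}\eta^2$. Together with (A.1)–(A.3), this yields
$$(1-Q)^2\le\tfrac{34}5X+\tfrac{29}6Y .$$
Multiplying by 0.04 completes the proof. ∎

**Proof of Theorem III.3.** We use the following standard consequence of the PCP theorem and parallel repetition [13]–[15]. A Label Cover instance is a biregular bipartite graph, with a map $h_e$ from left labels to right labels on each edge $e$. A labeling satisfies $e$ if $h_e$ sends the label of its left end to the label of its right end. For every $\delta>0$, there are fixed finite label sets for which it is NP-hard to distinguish:

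- instances in which some labeling satisfies all edges;
- instances in which no labeling satisfies more than a fraction $\delta$ of the edges.

*Visit patterns.* Fix a large integer $N$, and put $\zeta=3/7$ and $\delta=N^{-7}$. For $t>0$ let
$$\psi(t)=\max\{1/N,\min\{t,1\}\}.$$
This is a maximum of nondecreasing subadditive functions, so it satisfies Assumption 2.

Define the *coarse* pattern $C=\{1,\dots,N\}$ and the pairwise disjoint *fine* patterns
$$D_j=\{k/N+j/N^2:\ 0\le k<N^2\},\qquad j=1,\dots,N .$$
Consider a node last visited at or before time 0. The pattern $C$ alone earns $N$, and all the fine patterns together earn at least $N^2$. If $f\ge1$ fine patterns are present, then every gap after the first visit is at most $1/N$. The reward is then at most $fN+2$, with or without $C$.

Define a random configuration $Z=(Z_1,\dots,Z_N)$. With probability $\zeta/N$, set $Z_j=D_j$ for all $j$. Otherwise, set one uniformly chosen entry to $C$ and leave the others empty. We realize $Z$ on a finite space of equally likely outcomes.

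*The instance.* Choose a uniform right vertex and $N$ independent uniform edges $e_1,\dots,e_N$ at it. Let their left ends be $\xi_1,\dots,\xi_N$. For each right label $\lambda$, choose an independent configuration $Z^\lambda$.

Create one monitoring node for each outcome of this experiment. There are polynomially many outcomes, all equally likely. Give each node its own later time window, disjoint from the others, into which its patterns are shifted. All nodes were last visited at time 0, and all travel times are small enough for the routes below.

For each left vertex $\xi$ and left label $\alpha$, create a route that visits each node at the times
$$\bigcup_{j:\,\xi_j=\xi}Z_j^{\,h_{e_j}(\alpha)} .$$
The number $M$ of agents is the number of left vertices, and every agent may use every route.

*Satisfiable instances.* Assign the $M$ routes given by a satisfying labeling. Each node receives all entries of one configuration. The average reward per node is at least $N(1+\zeta)-\zeta$.

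*Instances of value at most $\delta$.* Fix any plan, and let $L_\xi$ be the set of labels used with $\xi$. Then $\sum_\xi|L_\xi|\le M$. For a random node, put
$$\mu=\frac1N\sum_j|h_{e_j}(L_{\xi_j})| .$$
Each $\xi_j$ is uniform, so $\mathbb E\mu\le1$.

Call the chosen edges *bad* if some $|L_{\xi_j}|$ exceeds $N^2$, or if two of the sets $h_{e_j}(L_{\xi_j})$ intersect. The first event has probability at most $1/N$, by Markov's inequality.

For two fixed indices, the probability that both lists have size at most $N^2$ and their projections intersect is at most $N^4\delta$. Otherwise, label each left vertex uniformly from its list. Label each right vertex independently and uniformly from the projected list of a random incident edge, using arbitrary labels for empty lists. This would satisfy more than a fraction $\delta$ of the edges in expectation. The edges are therefore bad with probability at most $1/N+N^6\delta=2/N$.

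Condition on the edges. The expected number of fine patterns present is at most $\zeta\mu$. If the edges are not bad, the $N\mu$ selected entries are independent. Each is fine with probability $\zeta/N$, and nonempty with probability at most $(1+\zeta)/N$. So the probability that $C$ is present with no fine pattern is at most
$$(1-\zeta/N)^{N\mu}-\big(1-(1+\zeta)/N\big)^{N\mu}\le G(\mu)+o(1),$$
where $G(\mu)=e^{-\zeta\mu}(1-e^{-\mu})$. The error tends to zero as $N\to\infty$, uniformly in $\mu\ge0$.

The function $G$ is concave and increasing on $[0,\ln(10/3)]$, and decreasing afterwards. Since $\ln(10/3)>1$, it lies below its tangent at 1, which has positive slope. Hence $\mathbb E\,G(\mu)\le G(1)$, and the average reward per node is at most $N(\zeta+G(1)+o(1))$.

The ratio of this upper bound to the lower bound for satisfiable instances tends to
$$\frac{\zeta+G(1)}{1+\zeta}=0.3+0.7e^{-3/7}(1-e^{-1})=0.58825\ldots$$
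For a sufficiently large fixed $N$, an algorithm with ratio 0.5883 would distinguish the two cases. ∎

## References

[1] N. Rezazadeh and S. S. Kia, "A sub-modular receding horizon solution for mobile multi-agent persistent monitoring," arXiv:1908.04425, 2019.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, 1978.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[4] N. Rezazadeh and S. S. Kia, "Distributed strategy selection: A submodular set function maximization approach," arXiv:2107.14371, 2021.

[5] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

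[6] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour, "Cooperative multi-agent reinforcement learning with submodular trajectory rewards," arXiv:2611.04774, 2026.

[7] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[8] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proc. FOCS*, 2018.

[9] O. Papadigenopoulos, C. Caramanis, and S. Shakkottai, "Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret," arXiv:2205.14790, 2022.

[10] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, vol. 39, 2009.

[11] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Operations Research*, vol. 60, 2012.

[12] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. FOCS*, 2002.

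[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.
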